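# Smoothed-Test Confidence Sets and the Minimax Regret of Linear Bandits for General Reward Functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits in which an arbitrary property of the reward law, such as its mean, a quantile or a risk measure, is linear in the action. An adaptive adversary chooses the action sets and the laws. Let $\omega(\epsilon)$ be the largest change in this property that the adversary can hide within squared Hellinger distance $\epsilon$.

- For every continuous functional on a closed convex class of laws, the minimax regret over $K$ rounds in dimension $d$ is
$$\widetilde\Theta\Big(\sum_{k=1}^K\min\{1,\sqrt d\,\omega(d/k)\}\Big),$$
provided the hardest values are not confined to the ends of their range. The upper bound holds for every reward model. Both bounds extend to every ellipsoid of actions, with no further dependence on the ambient dimension.
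- For such functionals, sublinear regret is possible exactly when the level sets are convex.
- The same algorithm is variance-aware. For linear medians with unknown noise scales $\sigma_k$, its regret is $\widetilde O(d\sqrt{\sum_k\sigma_k^2}+d)$ without any moment assumption.

The main tools are a dimension-free self-normalized inequality for nonlinear statistics and a lower bound in which a perceptron recenters the action sets.

## 1 Introduction

With sub-Gaussian noise, the minimax regret of a linear bandit is $\widetilde\Theta(d\sqrt K)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Without noise it is of order $d$. Zhang, Yang, Ji and Du (2021) asked what lies in between. For bounded rewards with a linear mean and unknown variances $\sigma_k^2$, they proved the bound $\widetilde O(d^{4.5}\sqrt{\sum_k\sigma_k^2}+d^5)$. Their algorithm, VOFUL, fits no estimator. It keeps every parameter that survives a family of scalar tests, one for each direction and scale.

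Later work reached the optimal rate by returning to weighted least squares. Tests, however, still make sense when the variance is infinite or irrelevant, and when the linear quantity is not a mean. That quantity may be a median, a risk measure or a guaranteed payoff, and the observations may be contaminated or censored. Such variants are usually treated one at a time. This suggests a broader question.

> **Is the minimax regret of a linear bandit determined by the difficulty of testing one scalar, whatever the reward functional?**

### 1.1 Our Contributions

**One formula for the minimax regret.** We answer the question with the formula in the abstract. Theorem 4 proves the upper bound for every reward model. Theorem 7 proves the lower bound for every *ordered* model. Ordered models include all continuous functionals, linear or not, on closed convex classes, and all families with monotone likelihood ratio. The two bounds evaluate $\omega$ on slightly different ranges of values, as Section 3 explains.

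Finding the regret thus reduces to a one-dimensional calculation. Corollary 9 gives the following examples, where $\alpha$ is a contamination level and every rate is capped at $K$.

| Linear quantity | $\omega(\epsilon)$ | Minimax regret, up to logarithms |
|---|---|---|
| Lower endpoint, mass exponent $q\le1$ | $\epsilon^{1/q}$ | $d^{1+q/2}$ |
| Lower endpoint, mass exponent $q\ge1$ | $\epsilon^{1/q}$ | $d^{\frac12+\frac1q}K^{1-\frac1q}$ |
| Median, mass exponent $q\ge1$ | $(\sqrt\epsilon+\alpha)^{1/q}$ | $d^{\frac12+\frac1{2q}}K^{1-\frac1{2q}}+\sqrt d\,\alpha^{\frac1q}K$ |
| Mean, finite moment of order $p\in(1,2]$ | $(\epsilon+\alpha)^{1-1/p}$ | $d^{\frac32-\frac1p}K^{\frac1p}+\sqrt d\,\alpha^{1-\frac1p}K$ |

**Learnable functionals.** A continuous functional admits sublinear regret if and only if its level sets are convex (Corollary 8).

**Variance-aware bounds.** With suitable tests, the algorithm adapts to unknown noise levels that change every round, for medians as well as means (Theorem 5).

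### 1.2 Main Difficulties and Technical Innovations

**Limitations of Nets.** VOFUL takes a union bound over a net of directions, so every test needs about $d$ nats of evidence. Suppose $k$ samples are spread over $d$ directions. An error vector may be visible on only $k/d$ of them, and this reasoning then resolves it only to accuracy $\omega(d^2/k)$. In the first row of the table, that gives regret $d^2$. Nets also tie the bound to the ambient dimension. We need the price of a direction to be proportional to its size on the data.

**A Self-Normalized Inequality for Nonlinear Statistics.** The following lemma sets such a price. It assumes no continuity or convexity of the statistic.

**Lemma 1 (Smoothing Lemma).** *Fix $\lambda,m,s>0$ and a filtration $(\mathcal F_k)$. Let $v_k\in\mathbb R^d$ be $\mathcal F_{k-1}$-measurable, put $V_k=\lambda I+\sum_{i\le k}v_iv_i^\top$, and assume $\|v_k\|^2_{V_{k-1}^{-1}}\le1/m$. Let $\xi_k:\mathbb R^r\to\mathbb R$ be random bounded functions, jointly measurable with respect to $\mathcal F_k$ and the argument. Assume $\mathbb E[e^{\xi_k(Z)}\mid\mathcal F_{k-1}]\le1$ for every $\mathcal F_{k-1}$-measurable $Z$. Then with probability at least $1-\delta$, for all $n\le K$ and all $M=(\mu_1,\dots,\mu_r)\in\mathbb R^{d\times r}$,*
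$$\sum_{k\le n}\mathbb E_{g\sim N(0,I_r)}\,\xi_k(M^\top v_k+sg)\le\frac{1}{2ms^2}\sum_{i=1}^r\|\mu_i\|_{V_n}^2+\ln\frac1\delta .$$

For a fixed design, one would use a PAC-Bayes prior with covariance proportional to $V_n^{-1}$. For an adaptive design this prior depends on the data and is not allowed. We instead put the prior on the noise of a simulated online ridge regression.

**Recentering by a Perceptron.** A model may be hard only on a short interval of values, and a learner with a little information could move its actions out of that interval. Our adversary maintains a perceptron estimate of the parameter and subtracts it from the action values. This keeps the learner inside the interval in all but a few rounds, while the best action lies about $\sqrt d$ interval lengths higher.

## 2 Related Work

**Variance-Aware Linear Bandits.** Kim et al. (2022) reduced the leading factor of Zhang et al. (2021) to $d^{1.5}$. Zhao et al. (2023) obtained $\widetilde O(d\sqrt{\sum_k\sigma_k^2}+d)$, and He and Gu (2025) proved variance-dependent lower bounds. We take the idea of testing by direction and scale from VOFUL. Our weighted layers follow Zhao et al. (2023), who build on Auer (2002).

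**Other Noise Models.** Under a $p$-th moment bound, regret $\widetilde O(dK^{1/p})$ is known for changing action sets (Shao et al., 2018; Huang et al., 2023). For a fixed action set and independent noise, Tajdini et al. (2025) prove bounds $\widetilde O(d^{3/2-1/p}K^{1/p})$ and $\Omega(d^{2-2/p}K^{1/p})$. Our lower bound uses adaptive action sets, so it does not close their gap. The amplification of misspecification by $\sqrt d$ was identified by Du et al. (2020) and Lattimore et al. (2020).

**Moduli of Continuity.** Donoho and Liu (1991) related the estimation of a scalar functional to the Hellinger modulus and to tests between convex hulls. Such tests go back to Le Cam (1973) and Birgé (1983), and our saddle-point construction is in the style of Juditsky and Nemirovski (2009). Compton and Valiant (2025) study when the modulus is attainable in location estimation. The decision-estimation coefficient (Foster et al., 2021) is an interactive analogue. Its general upper and lower bounds differ by an estimation complexity, which is of order $d$ already for Gaussian linear bandits.

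**PAC-Bayes Methods and Lazy Updates.** Gaussian smoothing in PAC-Bayes bounds is due to, among others, Langford and Shawe-Taylor (2002) and Catoni and Giulini (2017). Chugg and Ramdas (2025) use variational arguments for self-normalized vector martingales. The perturbed ridge estimate in Lemma 1 appears in ensemble sampling (Lu and Van Roy, 2017), although we know of no earlier use of it as a prior. Limiting leaked information through a mistake bound is an idea from private data analysis (Hardt and Rothblum, 2010).

## 3 Preliminaries

**Notations.** Throughout, $K\ge3$ and $d\ge2$. The letters $c,C$ denote positive absolute constants, and $\widetilde O$ hides powers of $\ln K$ only. We write $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Recall that $H$ is a metric, $H^2$ is jointly convex, and $H^2\le\mathrm{TV}\le\sqrt{2H^2}$.

**Reward Models.** Observations lie in a compact metric space $\mathcal Y$. For real rewards we may take $\mathcal Y=[-\infty,\infty]$. Laws carry the weak topology. A *model* is a family $(\mathcal P_u)_{u\in[-1,1]}$ of nonempty closed sets of laws, where $\mathcal P_u$ contains the laws permitted for an action of value $u$. These sets may overlap.

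**Linear Bandits.** Actions lie in the ellipsoid
$$\mathcal X=\Big\{x\in\mathbb R^d:\sum_jx_j^2/a_j^2\le1\Big\},\qquad1=a_1=a_2\ge\dots\ge a_d>0 .$$
We put $a_{d+1}=0$. The standard setting is the unit ball, where $a_1=\dots=a_d=1$. The unknown parameter satisfies $\|\theta^*\|_2\le1$.

In round $k$, the environment offers a nonempty compact set $\mathcal A_k\subseteq\mathcal X$, and the learner plays $x_k\in\mathcal A_k$. Its value is $u_k=x_k^\top\theta^*$. The environment then picks $P_k\in\mathcal P_{u_k}$, and the learner sees $y_k\sim P_k$. The environment may use $\theta^*$, the history and private randomness. Let $\mathcal F_{k-1}$ contain everything that precedes the draw of $y_k$. The regret is
$$\mathfrak R^K=\sum_{k=1}^K\Big(\max_{x\in\mathcal A_k}x^\top\theta^*-u_k\Big).$$
We write $\mathfrak R^*$ for the minimax value of $\mathbb E[\mathfrak R^K]$ when the learner knows the model, $\mathcal X$ and $K$.

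**The Modulus.** Let $\mathcal P_{\le u}$ be the closed convex hull of $\bigcup_{t\le u}\mathcal P_t$, and define $\mathcal P_{\ge v}$ likewise. For $S\in(0,1]$, set
$$\omega_S(\epsilon)=\sup\big\{v-u:\ -S\le u\le v\le S,\ H^2(P,P')\le\epsilon\text{ for some }P\in\mathcal P_{\le u},\,P'\in\mathcal P_{\ge v}\big\},$$
$$\mathfrak F_S=\sum_{k=1}^K\max_{j\le d}\min\big\{a_j,\ \sqrt j\,\omega_S(j/k)\big\}.$$
For the unit ball the maximum is attained at $j=d$, which gives the formula in the abstract.

Our upper bound involves $\mathfrak F_1$ and our lower bound involves $\mathfrak F_S$ for any $S<1$, because the hard instance needs room for better actions. They match whenever $\omega_1=O(\omega_S)$ for a fixed $S<1$. This is automatic if $\{(u,P):P\in\mathcal P_u\}$ is convex, as it is for linear functionals on convex classes. In that case, averaging both laws with a member of $\mathcal P_0$ gives $\omega_{1/2}\ge\omega_1/2$.

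**Definition 2.** A model is *ordered* if the following holds whenever $u<v$, $P\in\mathcal P_{\le u}$ and $P'\in\mathcal P_{\ge v}$. There are laws $Q_t\in\overline{\mathrm{conv}}\,\mathcal P_t$, for $u<t<v$, such that $H^2(Q_t,Q_{t'})\le2H^2(P,P')$ for all $t,t'$.

**Proposition 3.** *A model is ordered in each of the following cases.*

*(a) For all $u<t<v$, every segment from a law in $\mathcal P_u$ to a law in $\mathcal P_v$ meets $\mathcal P_t$. In particular, this holds if $\mathcal P_u=T^{-1}(u)$ for a continuous functional $T$ on a closed convex class.*

*(b) $\mathcal P_u=\{Q_u\}$, where $(Q_u)$ is a family on the line with monotone likelihood ratio.*

The proof is in Appendix A.

## 4 Algorithm and Theory for General Reward Models

**Theorem 4.** *For every model, Algorithm 1 with suitable tests satisfies*
$$\mathbb E[\mathfrak R^K]\le C(\ln K)^{7/2}\,\mathfrak F_1 .$$

Other choices of tests give data-dependent bounds. Below, the numbers $\sigma_k\ge0$ are $\mathcal F_{k-1}$-measurable and unknown to the learner, and $\Sigma=\sum_k\sigma_k^2$.

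**Theorem 5.** *With suitable tests, Algorithm 1 has the following guarantees with probability at least $1-1/K$.*

*(a) If $|y_k|\le1$ and $P_k$ has mean $u_k$ and variance $\sigma_k^2$, then $\mathfrak R^K=\widetilde O(d\sqrt\Sigma+d^{3/2})$.*

*(b) Suppose that $P_k(y>u_k-g)$ and $P_k(y<u_k+g)$ are both at least $\frac12+\frac14\min\{1,g/\sigma_k\}$ for all $g>0$. Then $\mathfrak R^K=\widetilde O(d\sqrt\Sigma+d)$.*

Part (a) is not a new rate, since Zhao et al. (2023) have a smaller additive term. It shows that the testing approach can reach the optimal leading term. In part (b), $u_k$ is a median, and the noise may be asymmetric and have no mean.

### 4.1 Main Algorithm

Put $\iota=20\ln K$ and $\Gamma=\{2^{-i}:0\le i\le\lceil2\log_2K\rceil\}$. Then $|\Gamma|\le\iota/4$.

For each $(h,\gamma)\in\Gamma^2$, the algorithm receives *tests* $\psi_t^{\varsigma}(y)\in[-1,1]$, measurable in $(t,y)$. Here $t\in\mathbb R$ is a threshold and $\varsigma\in\{\pm1\}$ is a side. A test is the log-return of a bet that the value lies on side $\varsigma$ of $t$. For some deterministic resolutions $w_h\ge0$, we require
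$$\varsigma(u_k-t)\le0\quad\Longrightarrow\quad\mathbb E_{P_k}e^{\psi_t^\varsigma}\le1,\tag{T1}$$
$$\varsigma(u_k-t)\ge\gamma\ge w_h\quad\Longrightarrow\quad\mathbb E_{P_k}e^{-\psi_t^\varsigma}\le\exp\big(-h+(h\sigma_k/\gamma)^2\big).\tag{T2}$$
For $\gamma<w_h$ we use the zero test. Theorem 4 uses $\sigma_k=0$.

> **Algorithm 1: Optimism with Smoothed Tests**
>
> **Initialize.** Let $\Theta_1$ be the unit ball. A *layer* is a pair $(h,\ell)\in\Gamma^2$. It has its own $m=500\iota^2/h$ and $V_0=4m\ell^2I$.
>
> **For** $k=1,\dots,K$:
>
> 1. Play $x_k\in\arg\max_{x\in\mathcal A_k}\max_{\theta\in\Theta_k}x^\top\theta$, or any action if $\Theta_k$ is empty. Observe $y_k$.
> 2. In each layer, compute $\rho_k=\sqrt m\,\|x_k\|_{V_{k-1}^{-1}}$. If $\rho_k>1$, the round *enters* the layer and $v_k=x_k/\rho_k$. Otherwise $v_k=0$. Set $V_k=V_{k-1}+v_kv_k^\top$.
> 3. Let $\Theta_{k+1}$ consist of the $\theta$ in the unit ball such that, for every layer, every $\gamma\in\Gamma$ and every $\nu\in\mathbb R^d$,
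> $$W_k(\theta,\nu)\le\frac{2\iota}{m\gamma^2}\|\nu\|_{V_k}^2+\iota.\tag{1}$$

To define $W_k$, fix a layer and a scale $\gamma$, and use the tests for $(h,\gamma)$. If round $i$ enters the layer, let
$$F_i(b,z)=\mathbf 1\{|z|\ge3\gamma\}\;\psi^{\varsigma}_{\rho_i(b+\varsigma\gamma)}(y_i),\qquad\varsigma=\operatorname{sgn}z .$$
Otherwise let $F_i=0$. With $s=\gamma/(2\sqrt\iota)$ and independent standard Gaussians $g_1,g_2$, set
$$W_k(\theta,\nu)=\sum_{i\le k}\mathbb E_g\,F_i\big(v_i^\top\theta+sg_1,\ v_i^\top\nu+sg_2\big).$$

The vector $\nu$ is a guess for $\theta^*-\theta$. Whenever this guess predicts a large error, the statistic bets against $\theta$ on the predicted side. Smoothing makes $W_k$ continuous, so $\Theta_{k+1}$ is compact.

### 4.2 Proof Sketch of Theorem 4

Both theorems follow from a bound on the number of costly rounds.

**Lemma 6.** *Assume (T1) and (T2). With probability at least $1-1/K$, for every $h\in\Gamma$ and $j\le d$, at most $1000\iota^3j/h$ rounds have regret larger than*
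$$C\big(a_{j+1}+\sqrt{j\iota}\,w_h+h\sqrt\Sigma+1/K\big).$$

We apply Lemma 1 twice. The first application shows that $\theta^*$ satisfies (1). The second shows that, for any surviving $\theta$, the errors at each scale above $w_h$ account for only a small fraction of $\|\theta-\theta^*\|_{V_k}^2$. The typical error is therefore about $w_h$. Tests with $w_h=3\omega_1(3h)$ always exist, and taking $h\approx j/k$ gives the $k$-th term of $\mathfrak F_1$. Appendix C contains the full proofs.

## 5 Lower Bound and Consequences

**Theorem 7.** *For every ordered model and every $S\in(0,1)$,*
$$\mathfrak R^*\ge c\,(1-S)(\ln K)^{-5/2}\,\mathfrak F_S .$$

Together, Theorems 4 and 7 identify the learnable functionals.

**Corollary 8.** *Let $T$ map a closed convex class of laws continuously onto $[-1,1]$, and let $\mathcal P_u=T^{-1}(u)$. Fix $\mathcal X$ and let $K\to\infty$. If every level set of $T$ is convex, then $\mathfrak R^*=o(K)$. Otherwise $\mathfrak R^*=\Omega(K)$.*

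Convexity of level sets is the classical condition for a functional to be elicitable by a loss (Lambert et al., 2008). It fails for conditional value at risk (Gneiting, 2011). Noarov and Roth (2023) prove a similar dichotomy for multicalibration.

We next define the models in the table. To *contaminate* a model at level $\alpha\in[0,1/4]$ is to replace each law $P$ by all laws $(1-\alpha)P+\alpha G$, with $G$ arbitrary.

**Corollary 9.** *On the unit ball, the rates in Section 1.1 hold for the following sets $\mathcal P_u$, with constants depending only on $p$ or $q$.*

*(a) Lower endpoint: the laws on $[u,\infty]$ with $P([u,u+s])\ge(s/2)^q$ for all $s\in[0,2]$.*

*(b) Median: the laws on $\mathcal Y=[-1,1]$ with median $u$ and $P(I)\ge(|I|/8)^q$ for every closed interval $I$, contaminated at level $\alpha$.*

*(c) Mean: the laws with mean $u$ and $\mathbb E|y|^p\le1$, contaminated at level $\alpha$.*

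The formula also gives nonparametric rates. If $a_j\asymp j^{-b}$, $d\ge K$ and $\omega_S(\epsilon)\asymp\epsilon^r$ with $r\le1$, then $\mathfrak F_S\asymp K^{1-br/(b+r+1/2)}$. The proofs for this section are in Appendix D.

## 6 Discussions

For ordered models, the noise affects the minimax regret through one function of one variable, up to logarithms and effects at the ends of the range. Several questions remain.

Algorithm 1 is not computationally efficient, since checking (1) is a nonconvex problem. We do not know whether the formula is attainable in polynomial time for every model.

The lower bound uses adaptively chosen action sets. For a fixed action set with fixed reward laws, Theorem 4 still applies, but we do not claim that it is tight. In that setting, repeated pulls also allow one to estimate functionals with nonconvex level sets.

Finally, Theorem 5 treats two particular measures of noise. A sharp theory of adaptation between arbitrary models remains to be developed, as does an extension to linear mixture MDPs.

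## A Technical Lemmas

We use the identity
$$1-H^2(P,P')=\inf_f\tfrac12\big(\mathbb E_Pf+\mathbb E_{P'}[1/f]\big),\tag{2}$$
where $f$ ranges over measurable functions bounded away from $0$ and $\infty$. The AM–GM inequality gives one direction, and truncations of $\sqrt{dP'/dP}$ give the other. By approximation in $L^1(P+P')$, continuous $f$ suffice.

**Lemma 10.** *Let $\mathcal U,\mathcal V$ be nonempty closed convex sets of laws with $H^2>\epsilon$ on $\mathcal U\times\mathcal V$. There is a continuous $\phi:\mathcal Y\to[-1,1]$ such that $\mathbb E_Pe^\phi\le1-\epsilon/3$ on $\mathcal U$ and $\mathbb E_{P'}e^{-\phi}\le1-\epsilon/3$ on $\mathcal V$.*

*Proof.* The objective in (2) is convex and continuous in the positive continuous function $f$. It is affine and continuous in $(P,P')$ on the compact set $\mathcal U\times\mathcal V$. Its infimum over $f$ is therefore upper semicontinuous, with maximum below $1-\epsilon$. By Sion's minimax theorem, a single $f$ satisfies
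$$\sup_{\mathcal U}\mathbb E_Pf+\sup_{\mathcal V}\mathbb E_{P'}[1/f]\le2(1-\epsilon).$$
Rescale $f$ so that the two suprema are equal. Each is then at most $1-\epsilon$.

The function $J(x)=(1+2x)/(2+x)$ takes values in $[1/2,2]$. It satisfies $J(x)\le1+(x-1)/3$ and $J(1/x)=1/J(x)$. Take $\phi=\ln J(f)$. ∎

**Lemma 11.** *If $dP/dQ\le K$, then $\mathrm{KL}(P\|Q)\le18\ln K\cdot H^2(P,Q)$.*

*Proof.* Let $\varphi(x)=x\ln x-x+1$. For $x\le4$, we have $\varphi(x)\le(x-1)^2\le9(\sqrt x-1)^2$. For $4\le x\le K$, we have $\varphi(x)\le x\ln K\le4\ln K\,(\sqrt x-1)^2$. Substitute $x=dP/dQ$ and integrate against $Q$. ∎

**Proof of Proposition 3.** Fix $P\in\mathcal P_{\le u}$ and $P'\in\mathcal P_{\ge v}$.

(a) We claim that the segment $[P,P']$ meets $\overline{\mathrm{conv}}\,\mathcal P_t$ for every $t\in(u,v)$. If not, strict separation gives a continuous function with positive expectation on $\mathcal P_t$ and negative expectation under both $P$ and $P'$. Its expectation is then negative under some law in $\bigcup_{t'\le u}\mathcal P_{t'}$ and under some law in $\bigcup_{t'\ge v}\mathcal P_{t'}$. The segment between those two laws misses $\mathcal P_t$, a contradiction.

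Choose each $Q_t$ on $[P,P']$. Joint convexity gives $H^2(Q_t,Q_{t'})\le H^2(P,P')$.

(b) Let $u<t<t'<v$. Monotone likelihood ratio implies stochastic ordering, which is preserved by mixtures and weak limits. So $P$ is stochastically below $Q_t$, and $P'$ is stochastically above $Q_{t'}$. Every truncation $f$ of $\sqrt{dQ_{t'}/dQ_t}$ is nondecreasing. Hence
$$1-H^2(P,P')\le\tfrac12\big(\mathbb E_Pf+\mathbb E_{P'}[1/f]\big)\le\tfrac12\big(\mathbb E_{Q_t}f+\mathbb E_{Q_{t'}}[1/f]\big).$$
As the truncation is removed, the right side tends to $1-H^2(Q_t,Q_{t'})$. ∎

## B Proof of Lemma 1

First take $r=1$. Let $\pi$ be the standard Gaussian law of
$$G=(G_0,G_1,\dots,G_K,G'_1,\dots,G'_K)\in\mathbb R^d\times\mathbb R^{2K}.$$
Define
$$Z_k(G)=s\sqrt m\;v_k^\top V_{k-1}^{-1}\Big(\sqrt\lambda\,G_0+\sum_{i<k}G_iv_i\Big)+s\sqrt{1-m\|v_k\|^2_{V_{k-1}^{-1}}}\;G'_k .$$
For fixed $G$, the variable $Z_k(G)$ is $\mathcal F_{k-1}$-measurable. By Tonelli's theorem,
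$$E_n=\int\exp\Big(\sum_{k\le n}\xi_k(Z_k(G))\Big)\,\pi(dG)$$
is a nonnegative supermartingale with $E_0=1$. Ville's inequality gives $\max_{n\le K}E_n\le1/\delta$ with probability at least $1-\delta$.

Fix an outcome in this event, a time $n$ and a vector $\mu$. All the $v_k$ are now constants. Let $\pi_\mu$ be the translate of $\pi$ in which $G_0$ has mean $\sqrt\lambda\,\mu/(s\sqrt m)$ and $G_i$ has mean $v_i^\top\mu/(s\sqrt m)$ for $1\le i\le n$. Then
$$\mathrm{KL}(\pi_\mu\|\pi)=\frac{\|\mu\|_{V_n}^2}{2ms^2}.$$
Under $\pi_\mu$, for $k\le n$, the variable $Z_k$ is Gaussian with mean $v_k^\top V_{k-1}^{-1}V_{k-1}\mu=v_k^\top\mu$. Its first summand has variance $s^2m\|v_k\|^2_{V_{k-1}^{-1}}$, so its total variance is $s^2$. The Donsker–Varadhan inequality gives
$$\sum_{k\le n}\mathbb E_g\,\xi_k(v_k^\top\mu+sg)=\mathbb E_{\pi_\mu}\sum_{k\le n}\xi_k(Z_k)\le\mathrm{KL}(\pi_\mu\|\pi)+\ln E_n .$$

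For general $r$, use an independent copy of $G$ for each coordinate of the argument and translate the $i$-th copy according to $\mu_i$. The divergences add. ∎

## C Missing Proofs in Section 4

### C.1 Size of a Layer

**Lemma 12.** *If $\ell\ge a_{j+1}$, then at most $2mj\iota$ rounds enter the layer $(h,\ell)$.*

*Proof.* Let $\lambda=4m\ell^2$, so that $\lambda\ge K^{-4}$. Suppose $n$ rounds enter. Each multiplies the determinant of $V_k$ by $1+1/m$. Since $v_k\in\mathcal X$, we have $\sum_{i>j}v_{k,i}^2\le\ell^2$. Hadamard's inequality yields
$$\frac n{2m}\le\ln\det(V_K/\lambda)\le\sum_{i=1}^d\ln\Big(1+\frac1\lambda\sum_kv_{k,i}^2\Big)\le j\ln(1+K^5)+\frac{n\ell^2}\lambda\le\frac{j\iota}2+\frac n{4m}.$$
Rearranging proves the claim. ∎

### C.2 Optimism and the Confidence Radius

**Lemma 13.** *Assume (T1) and (T2). With probability at least $1-1/K$, the following holds for all $k\le K$. We have $\theta^*\in\Theta_{k+1}$. In every layer, if $n$ rounds have entered by time $k$, then every $\theta\in\Theta_{k+1}$ satisfies*
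$$\|\theta-\theta^*\|_{V_k}^2\le C\big(m\ell^2+nw_h^2+\iota h\Sigma+K^{-3}\big).$$

*Proof.* For each layer and each $\gamma$, we apply Lemma 1 at most twice, with $r=2$ and $\delta=e^{1-\iota}$. The total failure probability is at most $2|\Gamma|^3e^{1-\iota}\le1/K$. Note that $1/(2ms^2)=2\iota/(m\gamma^2)$.

Rounds outside the layer get $\xi_i=0$. For a round in the layer, $F_i(v_i^\top\theta^*+z_1,z_2)$ uses the side $\varsigma=\operatorname{sgn}z_2$ and a threshold $t$ with
$$\varsigma(u_i-t)=-\rho_i(\varsigma z_1+\gamma).\tag{3}$$

*Step 1: the true parameter survives.* Let
$$\xi_i(z_1,z_2)=\mathbf 1\{|z_1|\le\gamma\}\,F_i(v_i^\top\theta^*+z_1,z_2).$$
By (3) and (T1), the hypothesis of Lemma 1 holds. Take $(\mu_1,\mu_2)=(0,\nu)$. The indicator fails with Gaussian probability at most $2e^{-2\iota}$, so removing it changes the sum by at most $1$. This proves (1) for $\theta^*$ and all $\nu$.

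*Step 2: large errors are rare.* Suppose $\gamma\ge w_h$. Put $c_i=(h\sigma_i/\gamma)^2$ and
$$\xi_i(z_1,z_2)=\mathbf 1\{|z_1+z_2|\le\gamma\}\Big((h-c_i)\mathbf 1\{|z_2|\ge3\gamma\}-F_i(v_i^\top\theta^*+z_1,z_2)\Big).$$
This vanishes unless both indicators equal one. In that case $\varsigma z_1\le-2\gamma$, so (3) is at least $\rho_i\gamma\ge\gamma$. By (T2), the hypothesis of Lemma 1 holds again.

For $\theta\in\Theta_{k+1}$, write
$$\nu=\theta^*-\theta,\qquad R=\|\nu\|_{V_k},\qquad N_\gamma=\#\{i\le k:|v_i^\top\nu|\ge4\gamma\}.$$
Take $(\mu_1,\mu_2)=(-\nu,\nu)$. Then $z_1+z_2=s(g_1+g_2)$, so the first indicator fails with probability at most $2e^{-\iota}\le1/K$. On the rounds counted by $N_\gamma$, both indicators hold with probability at least $1/2$. Lemma 1 therefore gives
$$\frac h2N_\gamma-\frac{h^2\Sigma}{\gamma^2}-W_k(\theta,\nu)\le\frac{4\iota R^2}{m\gamma^2}+\iota .$$
Adding (1), we obtain
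$$\frac h2N_\gamma\le\frac{6\iota R^2}{m\gamma^2}+2\iota+\frac{h^2\Sigma}{\gamma^2}.$$
By Cauchy–Schwarz, $|v_i^\top\nu|\le\|v_i\|_{V_{i-1}^{-1}}\|\nu\|_{V_{i-1}}\le R/\sqrt m$. Thus $N_\gamma\ge1$ implies $16\gamma^2\le R^2/m$, which absorbs the term $2\iota$. Since $mh=500\iota^2$, in all cases
$$\gamma^2N_\gamma\le\frac{13R^2}{500\iota}+2h\Sigma.\tag{4}$$

*Step 3: summing over scales.* We have $R^2=4m\ell^2\|\nu\|_2^2+\sum_{i\le k}(v_i^\top\nu)^2$, and $|v_i^\top\nu|\le\|\nu\|_2\le2$.

For $\gamma\in\Gamma$ with $\gamma\ge w_h$, the terms with $|v_i^\top\nu|\in[4\gamma,8\gamma)$ contribute at most $64\gamma^2N_\gamma$. By (4) and $|\Gamma|\le\iota/4$, these contributions total at most $R^2/2+32\iota h\Sigma$. Every remaining term has $|v_i^\top\nu|\le8w_h+4K^{-2}$. Hence
$$R^2/2\le16m\ell^2+n(8w_h+4K^{-2})^2+32\iota h\Sigma .$$
The lemma follows because $n\le K$. ∎

### C.3 Proof of Lemma 6

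Work on the event of Lemma 13. Let $\ell$ be the smallest element of $\Gamma$ with $\ell\ge a_{j+1}$, so that $\ell\le2a_{j+1}+K^{-2}$. By Lemma 12, at most $2mj\iota=1000\iota^3j/h$ rounds enter the layer $(h,\ell)$.

Consider a round $k$ that does not enter, and let $\theta_k\in\Theta_k$ be its optimistic parameter. Since $\theta^*\in\Theta_k$, the regret in this round is at most
$$x_k^\top(\theta_k-\theta^*)\le\frac{\|\theta_k-\theta^*\|_{V_{k-1}}}{\sqrt m}\le C\big(\ell+\sqrt{j\iota}\,w_h+h\sqrt\Sigma+1/K\big).\qquad∎$$

We will combine Lemma 6 with a sorting argument. Suppose $M\ge1$ is an integer and, for each $k\le K$, at most $Mk$ rounds have regret above $b_k$. Sort the regrets in decreasing order and group them into blocks of size $M$. This gives
$$\mathfrak R^K\le M\Big(2+\sum_{k\le K}\min\{2,b_k\}\Big).\tag{5}$$

### C.4 Proof of Theorem 4

*The tests.* Set $w_h=3\omega_1(3h)$ and $\sigma_k=0$. Fix $\gamma\ge w_h$ and let $b=\gamma/2$, so that $b>\omega_1(3h)$. For every integer $i$, there is a function $\phi_i$ with values in $[-1,1]$ such that
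$$\mathbb E\,e^{\phi_i}\le e^{-h}\ \text{ on }\mathcal P_{\le ib},\qquad\mathbb E\,e^{-\phi_i}\le e^{-h}\ \text{ on }\mathcal P_{\ge(i+1)b}.$$
If both sets are nonempty, this is Lemma 10 with $\epsilon=3h$. If one is empty, a constant $\pm1$ works. The tests $\psi_t^{+}=\phi_{\lceil t/b\rceil}$ and $\psi_t^{-}=-\phi_{\lfloor t/b\rfloor-1}$ satisfy (T1) and (T2).

*The regret.* Let $f_k$ be the $k$-th term of $\mathfrak F_1$. We claim that at most $6000\iota^3k$ rounds have regret above $C(\sqrt\iota\,f_k+1/K)$. This is trivial if $f_k=1$.

Otherwise, let $j$ be the largest index with $a_j>f_k$. Then $a_{j+1}\le f_k$, and the definition of $f_k$ forces $\sqrt j\,\omega_1(j/k)\le f_k$. Since $\omega_1(1)=2$, we have $j<k$. Choose $h\in\Gamma$ with $j/(6k)<h\le j/(3k)$. Lemma 6 proves the claim.

Now (5) and $\mathfrak F_1\ge f_1=1$ give $\mathfrak R^K\le C\iota^{7/2}\mathfrak F_1$. The failure event adds at most $2$ to the expectation. ∎

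### C.5 Proof of Theorem 5

We use betting tests $\psi=\ln(1+\eta X)$, as in Waudby-Smith and Ramdas (2024). For $|\eta X|\le1/2$, we have $|\psi|\le1$ and
$$e^{-\psi}\le1-\eta X+2\eta^2X^2.\tag{6}$$

(a) Let $w_h=24h$. For $\gamma\ge w_h$, take $\eta=2h/\gamma\le1/12$ and $X=\varsigma(y-\bar t)$, where $\bar t$ is the projection of $t$ onto $[-2,2]$. Condition (T1) is immediate. If $\varsigma(u_k-t)\ge\gamma$, then $g=\mathbb EX$ lies in $[\gamma,3]$. By (6),
$$\mathbb Ee^{-\psi}\le1-\eta g+2\eta^2(g^2+\sigma_k^2)\le1-h+8(h\sigma_k/\gamma)^2 .$$
So (T2) holds with $3\sigma_k$ in place of $\sigma_k$.

(b) For $h>1/36$, set $w_h=2$. For $h\le1/36$, take $w_h=0$, $\eta=\sqrt h$ and $X=2\cdot\mathbf 1\{\varsigma(y-t)>0\}-1$. Condition (T1) holds because $u_k$ is a median.

If $\varsigma(u_k-t)\ge\gamma$, then $\mathbb EX\ge\frac12\min\{1,\gamma/\sigma_k\}$. When $\gamma/\sigma_k\ge6\eta$, inequality (6) gives $\mathbb Ee^{-\psi}\le1-h$. Otherwise it gives
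$$\mathbb Ee^{-\psi}\le1+2h\le1-h+108(h\sigma_k/\gamma)^2.$$
So (T2) holds with $11\sigma_k$ in place of $\sigma_k$.

In both cases, apply Lemma 6 with $j=d$ and $h\in\Gamma\cap(1/(2k),1/k]$. Then (5) holds with $M=\lceil2000\iota^3d\rceil$ and
$$b_k=C\big(\sqrt{d\iota}\,w_h+\sqrt\Sigma/k+1/K\big).$$
In (a) we have $w_h\le24/k$. In (b) we have $w_h=0$ for $k\ge36$. Summing over $k$ proves the theorem. ∎

## D Missing Proofs in Section 5

### D.1 Proof of Theorem 7

Put $L=\ln K$ and $\kappa=(1-S)/3$. In the definition of $\mathfrak F_S$, the index $j=1$ is dominated by $j=2$. Also $\sum_{k\le K}1/k\le2L$. It therefore suffices to show, for every $k\le K$ and $2\le j\le d$, that
$$\mathfrak R^*\ge c\,\kappa L^{-3/2}\,k\min\{a_j,\sqrt j\,\omega_S(j/k)\}.\tag{7}$$
An environment can stop early by offering only the zero action. Let $C_1=2\cdot10^6$.

**Case 1: $k\le C_1jL$.** Let $j'=\min\{j,K\}$. Offer the actions $a_je_1,\dots,a_je_{j'}$, and draw $\theta^*$ uniformly from $e_1,\dots,e_{j'}$. Use one fixed law for all actions of value zero. With probability at least $1/2$, the learner misses the good action during the first $\lfloor j'/2\rfloor$ rounds. Hence $\mathfrak R^*\ge a_jj'/6$, which implies (7).

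**The construction for $k>C_1jL$.** Set
$$N=\lfloor k/(C_1L)\rfloor,\qquad\epsilon=2j/k,\qquad w=\omega_S(j/k)/4 .$$
Then $j\le N\le K$ and $N\epsilon\le10^{-6}j/L$. We may assume $w>0$.

Because the model is ordered, there are $u_0\in[-S,S]$ and laws $Q_t\in\overline{\mathrm{conv}}\,\mathcal P_t$, for $|t-u_0|\le w$, with pairwise $H^2$ at most $\epsilon$. For every other $t$, fix any $Q_t\in\mathcal P_t$. Since $\mathcal P_t$ is compact, $Q_t$ is a mixture of its members. By drawing a member privately, the environment can answer each action of value $t$ with a fresh sample from $Q_t$.

Let $n\le j-1$, $\Delta\le\kappa a_j$ and $\mathcal Z=\{\pm n^{-1/2}\}^n$. Draw $\beta$ uniformly from $\mathcal Z$. Given $\hat\beta\in\mathbb R^n$ with $\|\hat\beta\|_2\le2$, define
$$\theta^*=\big(\sqrt{1-\kappa},\ \sqrt\kappa\,\beta,\ 0\big),\qquad x(z)=\Big(\frac{u_0-\Delta z^\top\hat\beta}{\sqrt{1-\kappa}},\ \frac{\Delta z}{\sqrt\kappa},\ 0\Big)\quad(z\in\mathcal Z).\tag{8}$$
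Then $\|\theta^*\|_2=1$. Also $|u_0-\Delta z^\top\hat\beta|\le S+2\kappa=1-\kappa$, so $x(z)\in\mathcal X$. The value of $x(z)$ is $u_0+\Delta z^\top(\beta-\hat\beta)$. The environment offers these actions for $N$ rounds.

**Case 2: $k>C_1jL$ and $j<25000L$.** Take $n=1$, $\hat\beta=0$ and $\Delta=\min\{\kappa a_j,w\}$. Integrating one round at a time shows that the transcript laws under $\beta=1$ and $\beta=-1$ satisfy
$$H^2\le1-(1-\epsilon)^N\le1/40 .$$
Their total variation distance is thus at most $1/4$. In each round the learner errs with probability at least $3/8$, at a cost of $2\Delta$. The expected regret is at least $3\Delta N/4$. Since $\sqrt j\le C\sqrt L$, this proves (7).

**Case 3: $k>C_1jL$ and $j\ge25000L$.** Take
$$n=j-1,\qquad\tau=\sqrt{96L/j}\le1/16,\qquad\Delta=\min\{\kappa a_j,\,w/\tau\}.$$
Round $i$ uses a vector $\hat\beta_i$, starting from $\hat\beta_1=0$. Suppose the learner plays $x(z_i)$. If $|z_i^\top(\beta-\hat\beta_i)|>\tau$, call the round a *mistake* and let $\chi_i$ be the sign of $z_i^\top(\beta-\hat\beta_i)$. Otherwise let $\chi_i=0$. Update
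$$\hat\beta_{i+1}=\hat\beta_i+\tau\chi_iz_i .$$
Each mistake decreases $\|\beta-\hat\beta_i\|_2^2$ by at least $\tau^2$. Hence $\|\beta-\hat\beta_i\|_2\le1$ and $\|\hat\beta_i\|_2\le2$ throughout. The number of mistakes is at most $M=\lfloor j/(96L)\rfloor$.

*Information.* Let $\mathcal T=(z_i,\chi_i,y_i)_{i\le N}$. Its prefixes determine the vectors $\hat\beta_i$ and everything the learner sees. We bound $I(\beta;\mathcal T)$ by the chain rule.

- Given the past, $z_i$ carries no information about $\beta$.
- The sequence $(\chi_i)$ takes at most $(2N+1)^M\le K^{2M}$ values. It contributes at most $2ML$.
- Given the past, $z_i$ and $\chi_i$, the observation $y_i$ depends on $\beta$ only through $z_i^\top\beta$, which takes at most $j\le K$ values. Mistake rounds therefore contribute at most $ML$ in total.
- If $\chi_i=0$, the possible values lie within $\Delta\tau\le w$ of $u_0$. Let $\bar Q$ be the uniform mixture of their laws. Each such law has $dQ_t/d\bar Q\le K$, and $H^2(Q_t,\bar Q)\le\epsilon$ by convexity. By Lemma 11, the round contributes at most $\max_t\mathrm{KL}(Q_t\|\bar Q)\le18L\epsilon$.

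Altogether,
$$I(\beta;\mathcal T)\le3ML+18LN\epsilon\le j/16\le n/8 .$$

*Regret.* Fix $i$, and let $p_l$ be the probability that the $l$-th coordinates of $\hat\beta_i$ and $\beta$ have different signs, with $\operatorname{sgn}0=1$. The coordinates of $\beta$ are independent. Fano's and Pinsker's inequalities therefore give
$$\sum_{l=1}^n2(1/2-p_l)^2\le I(\beta;\mathcal T)\le n/8 .$$
So the average of the $p_l$ is at least $1/4$. Each wrong sign contributes at least $n^{-1/2}$ to $\|\beta-\hat\beta_i\|_1$. Consequently
$$\mathbb E\max_{z\in\mathcal Z}z^\top(\beta-\hat\beta_i)=n^{-1/2}\,\mathbb E\|\beta-\hat\beta_i\|_1\ge1/4 .$$
The learner's own $z_i^\top(\beta-\hat\beta_i)$ is at most $1$ in mistake rounds and at most $\tau$ otherwise. The expected regret is at least
$$\Delta\,(N/4-\tau N-M)\ge\Delta N/8 .$$
This proves (7). ∎

### D.2 Proof of Corollary 8

Suppose that all level sets are convex. Along any segment, $T$ is continuous and its level sets are intervals, so it is monotone. Thus $\{T\le u\}$ and $\{T\ge v\}$ are closed and convex, and they equal $\mathcal P_{\le u}$ and $\mathcal P_{\ge v}$.

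If $H^2(P_n,P'_n)\to0$, then along a subsequence both sequences converge to the same law. Continuity of $T$ therefore gives $\omega_1(\epsilon)\to0$ as $\epsilon\to0$.

This decay may be slower than the logarithms in Theorem 4, so we argue directly. Fix $h$ and $\ell$ independently of $K$, and consider the layer $(h,\ell)$ with the tests of Appendix C.4. Lemma 12 shows that only $O(\ln^3K)$ rounds enter it. In fact, since $\lambda\ge\ell^2$, the determinant inequality
$$\frac n{2m}\le d\ln\Big(1+\frac n{4m\ell^2}\Big)$$
shows that their number satisfies $n\le Bm$, where $B$ depends only on $d$ and $\ell$. By Lemma 13, every other round has regret at most $C(\ell+\sqrt B\,\omega_1(3h)+1/K)$. Let $K\to\infty$, then $h\to0$, then $\ell\to0$. This gives $\mathfrak R^*=o(K)$.

Now suppose that some level set is not convex. A mixture $P$ of two of its members then has a different value of $T$. Hence $P\in\mathcal P_{\le u}\cap\mathcal P_{\ge v}$ for some $u<v$. By the proof of Proposition 3(a), $P\in\overline{\mathrm{conv}}\,\mathcal P_t$ for every $t\in(u,v)$.

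Use (8) with $n=1$, $\hat\beta=0$, $u_0=(u+v)/2$, and small fixed $\kappa$ and $\Delta$. Draw every observation from $P$. The learner gains no information about $\beta$, so its expected regret is $\Delta K$. ∎

### D.3 Proof of Corollary 9

For each model we check that it is ordered, bound $\omega_1$ from above and bound $\omega_{1/2}$ from below. Let $\epsilon\le1$.

(a) Put $\eta=((v-u)/2)^q$. Laws in $\mathcal P_{\le u}$ have mass at least $\eta$ strictly below $v$, while laws in $\mathcal P_{\ge v}$ have none. Thus $H^2\ge1-\sqrt{1-\eta}\ge\eta/2$ between them. The laws $Q_t=\eta\delta_t+(1-\eta)\delta_v$, for $t\in[u,v]$, belong to $\mathcal P_t$ and have pairwise $H^2\le\eta$. So the model is ordered, and both moduli are of order $\epsilon^{1/q}$.

(b) Along a segment from a law with median $u$ to a law with median $v$, the mass of $[-1,t]$ passes through $1/2$. So Proposition 3(a) applies, and its hypothesis is preserved by contamination.

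For the upper bound, put $g=v-u$. Laws in $\mathcal P_{\le u}$ give $[-1,u+g/3]$ mass at least $1/2+(g/48)^q-\alpha$. Laws in $\mathcal P_{\ge v}$ give $[v-g/3,1]$ mass at least $1/2-\alpha$. Hence $H^2\le\epsilon$ implies $(g/48)^q\le\sqrt{2\epsilon}+2\alpha$.

For the lower bound, let $\eta=\max\{\sqrt\epsilon/4,\alpha\}$ and define $b\le1/2$ by $(2b)^q=4\eta$. Take density $(2b)^{q-1}/4$ on $[-b,b]$ and density $1/4$ elsewhere. Every interval has at least half its length in one of these two regions, which gives the required mass bound. Split the remaining mass equally between $-1$ and $1$.

Moving mass $\eta/2$ between the atoms, in either direction, gives laws with medians $-b$ and $b$. They have $H^2\le2\eta^2$ and $\mathrm{TV}=\eta$. Either $2\eta^2\le\epsilon$, or $\eta=\alpha$ and the two laws have a common contamination. Thus $\omega_{1/2}(\epsilon)\ge(4\eta)^{1/q}$.

(c) The set of admissible pairs $(u,P)$ is closed and convex. So the model is ordered, and taking hulls adds no laws. If two contaminated laws have $H^2\le\epsilon$, their clean versions have $H^2\le\epsilon'=3(\epsilon+2\alpha)$.

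For the clean densities $f$ and $f'$, put $A=|\sqrt f-\sqrt{f'}|$ and $B=\sqrt f+\sqrt{f'}$. Since $A\le B$ and $p\le2$, Hölder's inequality bounds the difference of the means by
$$\int|y|AB\le\int|y|A^{2-2/p}B^{2/p}\le(2\epsilon')^{1-1/p}\,4^{1/p}.$$

Conversely, let $\eta=\max\{\epsilon,\alpha\}$, and compare $\delta_0$ with $(1-\eta)\delta_0+\eta\delta_{\eta^{-1/p}/2}$. Their means differ by $\eta^{1-1/p}/2$, and their total variation distance is $\eta$. So either $H^2\le\epsilon$ or they have a common contamination.

Finally, suppose both moduli are of order $\epsilon^r+\zeta$. For $r\le1$, summing gives
$$\mathfrak F_{1/2},\ \mathfrak F_1=\widetilde\Theta\big(\min\{K,\ d^{1/2+r}K^{1-r}+\sqrt d\,\zeta K\}\big).$$
For $r\ge1$ and $\zeta=0$, it gives $\widetilde\Theta(\min\{K,d^{1+1/(2r)}\})$. Theorems 4 and 7 complete the proof. ∎
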